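\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\epsilon}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator*{\E}{\mathbf E}

\title{Batch List-Decodable Linear Regression\\ via an Exchange Argument}
\author{Claude}
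\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-decodable linear regression with batches, an $\alpha$-fraction of the batches come from an unknown linear model and the rest are arbitrary. Diakonikolas, Kane, Karmalkar, Liu and Pittas showed that, if the covariates have Sum-of-Squares (SoS) certifiably bounded moments of order $4k$, then batches of size $n=O_k(\alpha^{-6/k})$ suffice to efficiently compute $O(1/\alpha)$ candidates, one of which has error $O_k(\alpha^{-3/k}/\sqrt n)$. Their proof calls a list-decodable mean estimator as a black box, and controls the list size by solving a linear program for each candidate.

We give a short, self-contained proof that needs neither ingredient. Candidates are improved by a semidefinite program with a capped objective, which we analyze by comparing its solution with one other feasible point. They are pruned by letting each batch vote for the candidate that fits it best. Both steps follow deterministically from a single moment inequality for the clean batches. The argument also gives better bounds: batch size $O_k(\alpha^{-2/k})$, error $O_k(\alpha^{-1/k}/\sqrt n)$, and $O((2d)^{4k}/\alpha)$ batches in dimension $d$, regardless of the norm of the regressor.
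\end{abstract}

\section{Introduction}

Suppose that a linear model is to be fitted to data from many contributors. Each contributor supplies too few samples to determine the model, and most contributors cannot be trusted. The untrusted ones may imitate other linear models, so one can only ask for a short list that contains a good estimate. The following formulation is due to Das, Jain, Kong and Sen \cite{DJKS23}; we use the version in \cite{DKKLP25}.

\begin{definition}[Batch List-Decodable Linear Regression]\label{def:model}
Fix $\beta^*\in\R^d$ and $\sigma>0$. A clean sample is a pair $(X,y)$ with $y=\ip{\beta^*,X}+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of the covariate $X\in\R^d$. The input is a collection $T$ of $m$ batches, each containing $n$ pairs. Independently with probability $\alpha$, a batch is \emph{clean}, meaning that it consists of i.i.d.\ clean samples. The other batches are arbitrary. The task is to find $O(1/\alpha)$ vectors, one of which is near $\beta^*$ in Euclidean distance.
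\end{definition}

For $n=1$, the algorithms of \cite{KKK19,RY20} take time $d^{\poly(1/\alpha)}$, and a Statistical Query lower bound suggests that this is unavoidable \cite{DKPPS21}. Polynomial time becomes possible for $n=\tilde\Omega(1/\alpha)$ \cite{DJKS23}. Diakonikolas, Kane, Karmalkar, Liu and Pittas \cite{DKKLP25} showed that certifiable bounds on higher moments reduce the batch size to an arbitrarily small power of $1/\alpha$. Their proof is built on top of higher-moment list-decodable mean estimation, which is a substantial result in itself. This raises a question:
\begin{center}
\emph{Can the small-batch guarantee be proved directly, by a short argument from first principles?}
\end{center}
This paper gives such a proof.

\subsection{Our Results}

We need two properties of the clean covariates.

\begin{assumption}\label{ass:dist}
For an integer $k\ge1$ and a known number $Q\ge1$:
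\begin{enumerate}[leftmargin=*]
\item $\E[XX^\top]=I$.
\item The central moments of $X$ of order $4k$ are SoS certifiably bounded by $Q$. That is,
\[
Q-\E\ip{X-\E X,v}^{4k}=\textstyle\sum_j p_j(v)^2+(\norm v^2-1)\,q(v)
\]
for some polynomials $p_j$ of degree at most $2k$ and $q$ of degree at most $4k-2$.\footnote{This is the certificate degree used in the proofs of \cite{DKKLP25}. For certificates of even degree $K>4k$, use degree $K$ in Definition~\ref{def:pseudo}. The only effect is a factor $(d+1)^{O(K)}$ in the running time.}
\end{enumerate}
\end{assumption}

Both are among the hypotheses of \cite[Theorem 1.3]{DKKLP25}, which assumes certificates for all even orders up to some $2\Delta\ge4k$. That theorem also assumes $L_4$-$L_2$ hypercontractivity with an absolute constant, which we do not use.

\begin{theorem}[Main Result]\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $\alpha\in(0,1/2)$, $\tau\in(0,1)$, $0<\sigma\le R$ and $\norm{\beta^*}\le R$, and let $X$ satisfy Assumption~\ref{ass:dist}. Suppose that
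\[
n\ge Ck^2Q^{1/k}\alpha^{-2/k}\qquad\text{and}\qquad m\ge C(2d)^{4k}\alpha^{-1}\log(2/\tau).
\]
Given $\alpha,\sigma,R,k$ and $m$ batches of size $n$ as in Definition~\ref{def:model}, Algorithm~\ref{alg:main} runs in time $\poly(m,n,\log(R/\sigma))$ and returns at most $8/\alpha$ vectors. With probability at least $1-\tau$, one of them satisfies
\[
\norm{\hat\beta-\beta^*}=O\big(kQ^{1/(2k)}\sigma\alpha^{-1/k}/\sqrt n\big).
\]
\end{theorem}

Since $Q\ge1$ and $\alpha<1$, this implies the main theorem of \cite{DKKLP25}. For constant $\tau$, the two statements compare as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
& \cite[Theorem 1.3]{DKKLP25} & Theorem~\ref{thm:main}\\
\midrule
Batch size & $O(k^2Q^{2/k}\alpha^{-6/k})$ & $O(k^2Q^{1/k}\alpha^{-2/k})$\\
Error & $O(kQ^{1/k}\sigma\alpha^{-3/k}/\sqrt n)$ & $O(kQ^{1/(2k)}\sigma\alpha^{-1/k}/\sqrt n)$\\
Number of batches & $\tilde O\big(((kd)^{O(k)}/\alpha+\alpha^{-3})\log(R/\sigma)\big)$ & $O((2d)^{4k}/\alpha)$\\
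List size & $O(1/\alpha)$ & $8/\alpha$\\
\bottomrule
\end{tabular}
\end{center}
Both algorithms use the value of $Q$; ours needs it only to decide when to stop. Our algorithm is deterministic, and the corrupted batches may be chosen after the clean ones have been seen. We have not optimized constants.

\subsection{Technical Overview}

\paragraph{Prior Techniques}
For a candidate $c$, the average of $(y-\ip{c,X})X$ over a clean batch has mean $\beta^*-c$. Its fluctuations in each direction are of order $(\norm{\beta^*-c}+\sigma)/\sqrt n$. Estimating this mean therefore gives a better candidate, and the step can be repeated. This outer loop originates in \cite{DKS19} and was adapted to batches in \cite{DKKLP25}. We keep it.

In \cite{DKKLP25}, the mean is estimated by invoking \cite[Theorem 5.5]{KS17}, whose proof combines a convex relaxation with repeated outlier removal and re-clustering. The resulting list is pruned by solving, for each candidate, a linear program for a soft cluster of batches. The analysis of the pruning uses inclusion--exclusion, anti-concentration, separate tail bounds and a VC argument. Every round draws new batches and amplifies its success probability.

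\paragraph{A Capped Objective}
One round only has to locate a mean $\mu$ in the unit ball to constant accuracy. We treat this as a facility location problem. Opening a facility costs $\lambda$, a small multiple of $\alpha m$, and each batch earns a reward for being assigned to a facility that fits it. The key is to cap each reward at $1$. The total reward is then at most $m$, whatever the outliers are, so only $O(1/\alpha)$ facilities are opened. This is too few to fit the noise in the clean batches. On the other hand, we could always open one more facility at $\mu$ and move the clean batches there. So they must already earn nearly as much as they would at $\mu$, and without fitting the noise they can do so only near $\mu$. The same reasoning applies to the SoS relaxation (Lemma~\ref{lem:exchange}). No outlier is ever removed or reweighted.

\paragraph{Pruning by Votes}
Each batch votes for the candidate with the smallest squared loss on that batch. If some candidate is near $\beta^*$, then $\Omega(\alpha m)$ clean batches vote near $\beta^*$. Only $O(1/\alpha)$ disjoint groups of voters can be that large.

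\paragraph{One Moment Inequality}
On a clean batch, the error in the residual average and the error in the squared loss are linear functions of the same matrix, which does not depend on the candidate. One moment bound for these matrices (Lemma~\ref{lem:moment}) thus serves both steps, for all candidates at once. It is the only probabilistic statement we need, and it allows every round to use the same data.

\subsection{Related Work}

\paragraph{List-Decodable Mean Estimation}
The closest ancestor of our program is that of Charikar, Steinhardt and Valiant \cite{CSV17}. They give each point its own parameter $w_i$, impose $w_iw_i^\top\preceq Y$, penalize the trace of $Y$, and compare with the solution that moves the inliers to the true parameter. We borrow this design and this comparison. Kothari and Steinhardt \cite{KS17} developed a related relaxation for higher moments. Both works need outlier removal, which the cap makes unnecessary here. In the crowdsourcing problem of \cite{SVC16} the rewards are bounded to begin with, and this is exploited in a similar way. Our domination constraint is modeled on the classical facility location relaxation \cite{Bal65}, and extracting one pseudo-mean per data point resembles the rounding in \cite{KKK19,RY20}. A simpler alternative to \cite{KS17} was given in \cite{DKKPP22}; it filters differences of pairs of points and then rounds the surviving graph. Recent work on private list decoding \cite{CSS26} uses entropy-regularized relaxations and subspace rounding.

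\paragraph{Regression from Batches}
Besides the outer loop, we take two ideas from \cite{DKKLP25}. One is to compare candidates by their losses on individual batches. The other is the expansion proof of the SoS Marcinkiewicz--Zygmund inequality, which we reproduce as the second step of Appendix~\ref{app:moment}. Assigning a batch to the candidate that fits it best is standard in mixed linear regression (see, e.g., \cite{KSSKO20}). Discarding some inliers in the analysis to improve concentration appears in \cite{CSV17}, and the greedy clustering of Lemma~\ref{lem:cluster} is folklore.

\paragraph{Organization}
Section~\ref{sec:prelims} sets up notation. Section~\ref{sec:alg} presents the two steps of the algorithm and proves Theorem~\ref{thm:main}. Appendix~\ref{app:sos} verifies four standard SoS inequalities, and Appendix~\ref{app:moment} proves the moment bound. Beyond elementary inequalities, we rely only on Hurwitz's form of the AM--GM inequality, the Chernoff and McDiarmid bounds, and the ellipsoid method.

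\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
The norm $\norm\cdot$ of a vector, matrix or tensor is the Euclidean norm of its entries. For a finite set $G$, the symbol $\E_{B\sim G}$ denotes the average over $G$. For $u\in\R^d$ and $s\in\R$, we write $(u,s)\in\R^{d+1}$ for their concatenation. Running times suppress polynomial dependence on the bit length of the input.

\paragraph{Sum-of-Squares Preliminaries}
We work with pseudo-expectations on the unit sphere, without the usual normalization.

\begin{definition}[Pseudo-measure]\label{def:pseudo}
A \emph{pseudo-measure} is a linear functional $\nu$ on the polynomials of degree at most $4k$ in $v=(v_1,\dots,v_d)$ such that $\nu[p^2]\ge0$ and $\nu[(\norm v^2-1)q]=0$ whenever these arguments have degree at most $4k$. Its \emph{mass} is $\nu[1]$. We write $\cP$ for the convex cone of pseudo-measures, and apply $\nu$ to vectors and tensors entry by entry.
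\end{definition}

For a unit vector $x$, the evaluation $\ev_x:p\mapsto p(x)$ is a pseudo-measure of mass $1$. Assumption~\ref{ass:dist} gives $\E\,\nu[\ip{X-\E X,v}^{4k}]\le Q\,\nu[1]$ for every $\nu\in\cP$. The following facts are proved in Appendix~\ref{app:sos}.

\begin{fact}[Basic SoS Inequalities]\label{fact:sos}
Let $\nu\in\cP$, let $2\le t\le4k$ be even, and let $\ell,\ell_1,\dots,\ell_t$ be affine functions of $v$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\nu[p]^2\le\nu[1]\,\nu[p^2]$ if $\deg p\le2k$.
\item $\nu[\ip{z,v}^t]\le\nu[1]$ if $\norm z\le1$.
\item $\nu[\ell_1\cdots\ell_t]\le\frac1t\sum_j\nu[\ell_j^t]$, and $\nu[(\ell_1+\ell_2)^t]\le2^{t-1}(\nu[\ell_1^t]+\nu[\ell_2^t])$.
\item $\nu[\ell]^t\le\nu[\ell^t]$ if $\nu[1]\le1$.
\end{enumerate}
\end{fact}

\section{A Direct Algorithm for List-Decodable Regression with Batches}\label{sec:alg}

For a batch $B$ and a candidate $c\in\R^d$, define the residual average and the loss by
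\[
Z_B(c)=\frac1n\sum_{(X,y)\in B}(y-\ip{c,X})X,\qquad f_B(c)=\frac1n\sum_{(X,y)\in B}(y-\ip{c,X})^2 .
\]
For the analysis, attach to each clean batch the mean-zero $d\times(d+1)$ matrix
\[
A_B=\frac1n\sum_{(X,y)\in B}X\,(X,\xi/\sigma)^\top-[\,I\ \ 0\,].
\]
With $u=\beta^*-c$, a clean sample has $y-\ip{c,X}=\ip{u,X}+\xi$. Hence, for clean $B$,
\begin{align}
Z_B(c)&=u+A_B(u,\sigma),\label{eq:Z}\\
f_B(c)-f_B(\beta^*)&=\norm u^2+\ip{A_B(u,2\sigma),u}.\label{eq:f}
\end{align}
Throughout, we set
\[
\eps=54\,kQ^{1/(2k)}/\sqrt n\qquad\text{and}\qquad\eta=\eps\,\alpha^{-1/k}.
\]

\begin{definition}[Good Set]
A set $G\subseteq T$ of clean batches is \emph{good} if $|G|\ge\alpha m/4$ and
\begin{equation}\label{eq:good}
\E_{B\sim G}\nu\big[\ip{A_Bw,v}^{2k}\big]\le(\eps\norm w)^{2k}\,\nu[1]\qquad\text{for all }w\in\R^{d+1}\text{ and }\nu\in\cP.
\end{equation}
\end{definition}

\begin{lemma}[Moment Bound]\label{lem:moment}
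Under the hypotheses of Theorem~\ref{thm:main}, a good set exists with probability at least $1-\tau$.
\end{lemma}

The proof is a moment computation, given in Appendix~\ref{app:moment}. Everything else is deterministic.

\subsection{Single Iteration: Improving a Candidate}

\begin{proposition}[Refinement]\label{prop:refine}
There is a polynomial-time procedure $\mathsf{Refine}(c,r)$ that returns at most $8/\alpha$ vectors and has the following guarantee. Suppose that a good set exists, $\eta\le10^{-7}$ and $r\ge10^7\eta\sigma$. If $\norm{c-\beta^*}\le r$, then one of the returned vectors is within $r/12$ of $\beta^*$.
\end{proposition}

The procedure solves one convex program. Given vectors $(z_B)_{B\in T}$ and a price $\lambda>0$, define the capped rewards
\[
h_B(a)=\min\big\{1,\ 2\ip{z_B,a}-\norm a^2\big\}.
\]
The variables are a shared pseudo-measure $\nu$ and one pseudo-measure $\nu_B$ per batch:
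\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&\sum_{B\in T}h_B(a_B)-\lambda\,\nu[1],\qquad\text{where }a_B=\nu_B[v]\in\R^d,\\
\text{subject to}\quad&\nu_B\in\cP,\quad\nu-\nu_B\in\cP,\quad\nu_B[1]\le1\qquad\text{for all }B\in T.
\end{aligned}
\end{equation}
Call a feasible solution \emph{near-optimal} if its value is within $\lambda$ of the optimum. The zero solution has value $0$ and every reward is at most $1$, so a near-optimal solution satisfies
\begin{equation}\label{eq:mass}
\nu[1]\le1+m/\lambda .
\end{equation}
The program has a concave objective, semidefinite constraints and $O(m(d+1)^{4k})$ variables. The ellipsoid method \cite{GLS88} finds a near-optimal solution in polynomial time.\footnote{Once \eqref{eq:mass} is added as a constraint, the feasible region is bounded, since every moment of a pseudo-measure is bounded in absolute value by its mass. The region does not depend on the $z_B$. It has an explicit rational point in its relative interior: let $\nu$ be the uniform distribution on the sphere and $\nu_B=\nu/2$.}

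\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Let $G\subseteq T$ be nonempty, $\norm\mu\le1$ and $\theta\ge0$. Suppose that $\E_{B\sim G}\nu'[\ip{z_B-\mu,v}^{2k}]\le\theta^{2k}\nu'[1]$ for all $\nu'\in\cP$. Then every near-optimal solution of \eqref{eq:sdp} satisfies
\[
\E_{B\sim G}\norm{a_B-\mu}^2\le\frac{2\lambda}{|G|}+4\theta\Big(1+\frac m\lambda\Big)^{1/(2k)}.
\]
\end{lemma}

\begin{proof}
Let $\nu^*=\norm\mu\,\ev_{\mu/\norm\mu}$, with $\nu^*=0$ if $\mu=0$. Then $\nu^*[v]=\mu$ and $\nu^*[1]\le1$. Replace $\nu$ by $\nu+\nu^*$, and replace $\nu_B$ by $\nu^*$ for every $B\in G$. The result is feasible, and its penalty is larger by at most $\lambda$. By near-optimality,
\begin{equation}\label{eq:exchange}
\sum_{B\in G}\big(h_B(\mu)-h_B(a_B)\big)\le2\lambda .
\end{equation}
Put $e_B=z_B-\mu$, so that $2\ip{z_B,a}-\norm a^2=\norm\mu^2-\norm{a-\mu}^2+2\ip{e_B,a}$ for every $a$. Since $\norm\mu\le1$,
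\[
h_B(\mu)\ge\norm\mu^2-2|\ip{e_B,\mu}|,\qquad h_B(a_B)\le\norm\mu^2-\norm{a_B-\mu}^2+2|\ip{e_B,a_B}|.
\]
Substituting into \eqref{eq:exchange} gives
\begin{equation}\label{eq:three}
\E_{B\sim G}\norm{a_B-\mu}^2\le\frac{2\lambda}{|G|}+2\E_{B\sim G}|\ip{e_B,a_B}|+2\E_{B\sim G}|\ip{e_B,\mu}|.
\end{equation}
By Fact~\ref{fact:sos}(d) and the constraint $\nu-\nu_B\in\cP$,
\[
\ip{e_B,a_B}^{2k}=\nu_B[\ip{e_B,v}]^{2k}\le\nu_B[\ip{e_B,v}^{2k}]\le\nu[\ip{e_B,v}^{2k}].
\]
The functional $\nu$ is the same for all $B$, so the hypothesis bounds the average of the right side by $\theta^{2k}\nu[1]$. Jensen's inequality and \eqref{eq:mass} now give $\E_{B\sim G}|\ip{e_B,a_B}|\le\theta(1+m/\lambda)^{1/(2k)}$. The same argument with $\nu^*$ in place of both $\nu_B$ and $\nu$ gives $\E_{B\sim G}|\ip{e_B,\mu}|\le\theta$. Insert these two bounds into \eqref{eq:three}.
\end{proof}

The program yields one point per batch. To turn points $(p_B)_{B\in T}$ into a short list, we use the following procedure $\mathsf{Cluster}((p_B),\rho)$. As long as there is a remaining batch $B$ such that at least $\alpha m/8$ remaining batches $B'$ (counting $B$) satisfy $\norm{p_{B'}-p_B}\le2\rho$, output $p_B$ and set aside all these $B'$.

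\begin{lemma}[Greedy Clustering]\label{lem:cluster}
$\mathsf{Cluster}((p_B),\rho)$ outputs at most $8/\alpha$ points. If $\norm{p_B-\beta^*}\le\rho$ for at least $\alpha m/8$ batches, then some output is within $3\rho$ of $\beta^*$.
\end{lemma}

\begin{proof}
Each output sets aside at least $\alpha m/8$ of the $m$ batches. The points within $\rho$ of $\beta^*$ are within $2\rho$ of one another, so the procedure cannot stop while all of them remain. The output that sets one of them aside is within $2\rho+\rho$ of $\beta^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
The procedure finds a near-optimal solution of \eqref{eq:sdp} with $z_B=Z_B(c)/r$ and $\lambda=10^{-5}\alpha m$. It returns $\mathsf{Cluster}((c+ra_B)_{B\in T},\,r/36)$.

Let $G$ be a good set, $u=\beta^*-c$ and $\mu=u/r$. For $B\in G$, identity \eqref{eq:Z} gives $z_B-\mu=A_Bw$ with $w=(u,\sigma)/r$. By \eqref{eq:good}, Lemma~\ref{lem:exchange} applies with $\theta=\eps(1+\sigma/r)\le2\cdot10^{-7}\alpha^{1/k}$. Since $(1+10^5/\alpha)^{1/(2k)}\le317\alpha^{-1/(2k)}$, we obtain
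\[
\E_{B\sim G}\norm{a_B-\mu}^2\le8\cdot10^{-5}+8\cdot317\cdot10^{-7}<\frac1{2\cdot36^2}.
\]
By Markov's inequality, at least $|G|/2\ge\alpha m/8$ batches have $\norm{c+ra_B-\beta^*}=r\norm{a_B-\mu}\le r/36$. Lemma~\ref{lem:cluster} finishes the proof.
\end{proof}

\subsection{Pruning by Votes}

Refining each of $8/\alpha$ candidates leaves up to $64/\alpha^2$ of them. One vote restores the list size.

\begin{proposition}[Pruning]\label{prop:prune}
There is a polynomial-time procedure $\mathsf{Prune}(L,\rho)$ that returns at most $8/\alpha$ vectors and has the following guarantee. Suppose that a good set exists, $\eta\le1/100$ and $\rho\ge100\eta\sigma$. If $|L|\le64/\alpha^2$ and $L$ contains a vector within $\rho$ of $\beta^*$, then one of the returned vectors is within $6\rho$ of $\beta^*$.
\end{proposition}

\begin{proof}
Each batch $B$ votes for a candidate $p_B\in L$ that minimizes $f_B$. The procedure returns $\mathsf{Cluster}((p_B),2\rho)$.

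Let $G$ be a good set. Fix $c\in L$ and put $u=\beta^*-c$. By \eqref{eq:f}, and by \eqref{eq:good} with $w=(u,2\sigma)$ and $\nu=\ev_{u/\norm u}$,
\[
\E_{B\sim G}\big(f_B(c)-f_B(\beta^*)-\norm u^2\big)^{2k}\le\big(\eps\norm u(\norm u+2\sigma)\big)^{2k}.
\]
(This is trivial if $u=0$.) By Markov's inequality, all but a fraction $(\eps/(12\eta))^{2k}\le\alpha^2/144$ of the batches in $G$ satisfy
\begin{equation}\label{eq:loss}
\big|f_B(c)-f_B(\beta^*)-\norm u^2\big|\le12\eta\norm u(\norm u+2\sigma)\le\tfrac14\norm u(\norm u+\rho).
\end{equation}
As $64/144<1/2$, at least half of the batches in $G$ satisfy \eqref{eq:loss} for every $c\in L$. For such a batch, $f_B(c)-f_B(\beta^*)$ is at most $\frac32\rho^2$ when $\norm u\le\rho$, and is at least $\frac58\norm u^2>\frac52\rho^2$ when $\norm u>2\rho$. Its vote is therefore within $2\rho$ of $\beta^*$. There are at least $\alpha m/8$ such batches, so Lemma~\ref{lem:cluster} applies.
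\end{proof}

\subsection{Putting the Steps Together}

\begin{algorithm}[ht]
\caption{Refine-and-Vote}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} the batches $T$ and the parameters of Theorem~\ref{thm:main}.
\State $L\gets\{0\}$, \ $r\gets R$.
\While{$r>10^7\eta\sigma$}
\State $L'\gets\bigcup_{c\in L}\mathsf{Refine}(c,r)$.
\State $L\gets\mathsf{Prune}(L',r/12)$, or $L\gets\emptyset$ if $L'$ is empty.
\State $r\gets r/2$.
\EndWhile
\State \Return $L$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $C$ large enough, the lower bound on $n$ gives $\eta\le10^{-7}$. The list $L$ always has at most $8/\alpha$ elements. By Lemma~\ref{lem:moment}, a good set exists with probability at least $1-\tau$; assume that it does.

We claim that $L$ contains a vector within $r$ of $\beta^*$ whenever the loop condition is tested. This holds initially because $\norm{\beta^*}\le R$. Suppose it holds at the start of a round. By Proposition~\ref{prop:refine}, the list $L'$ has at most $64/\alpha^2$ elements, one of which is within $r/12$ of $\beta^*$. Since $r/12\ge100\eta\sigma$, Proposition~\ref{prop:prune} shows that the new $L$ contains a vector within $r/2$ of $\beta^*$. This proves the claim. On termination,
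\[
r\le10^7\eta\sigma=O\big(kQ^{1/(2k)}\sigma\alpha^{-1/k}/\sqrt n\big).
\]
Since $\eta\ge1/\sqrt n$, there are $O(\log(nR/\sigma))$ rounds. Each solves at most $8/\alpha$ instances of \eqref{eq:sdp} and takes time $\poly(m,n)$, because $m\ge(d+1)^{4k}/\alpha$.
\end{proof}

\appendix
\section*{Appendix}

\section{Background on SoS Inequalities}\label{app:sos}

\begin{fact}[SoS AM--GM Inequality \cite{Hur91}]\label{fact:hurwitz}
For even $t\ge2$, the polynomial $\frac1t\sum_{j=1}^tx_j^t-x_1\cdots x_t$ is a sum of squares of real forms of degree $t/2$.
\end{fact}

\begin{proof}[Proof of Fact~\ref{fact:sos}]
(a) This is Cauchy--Schwarz for the positive semidefinite form $(p,q)\mapsto\nu[pq]$.

(b) The quadratic form $\norm v^2-\ip{z,v}^2$ is positive semidefinite, so its product with $\ip{z,v}^{t-2}$ is a sum of squares. Hence $\nu[\ip{z,v}^t]\le\nu[\ip{z,v}^{t-2}]$. Iterate.

(c) For the first inequality, substitute $x_j=\ell_j$ in Fact~\ref{fact:hurwitz}. For the second, apply the first to each of the $2^t$ products in the expansion of $(\ell_1+\ell_2)^t$.

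(d) Let $x=\nu[\ell]$, and apply (c) with $\ell_1=\ell$ and $\ell_2=\dots=\ell_t=x$. Since $\nu[1]\le1$, this gives $x^t\le\frac1t\nu[\ell^t]+\frac{t-1}tx^t$.
\end{proof}

\section{Certifiably Bounded Moments of the Clean Batches}\label{app:moment}

We use McDiarmid's inequality \cite{McD89}: if $F$ is a function of $N$ independent variables, and changing one variable changes $F$ by at most $b$, then $\Pr[F>\E F+s]\le\exp(-2s^2/(Nb^2))$ for all $s>0$.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
If $\nu[1]=0$, both sides of \eqref{eq:good} vanish by Fact~\ref{fact:sos}(a). By homogeneity, it thus suffices to consider $\nu[1]=1$ and $\norm w=1$. Put $\eps_0=\eps/2$.

\medskip\noindent\emph{Step 1: one sample.}
Since $\E[XX^\top]=I$, we have $\norm{\E X}\le1$. Assumption~\ref{ass:dist} and Fact~\ref{fact:sos}(b,c) give
\[
\E\,\nu[\ip{X,v}^{4k}]\le2^{4k-1}(Q+1)\le2^{4k}Q .
\]
In particular, $\ip{X,x}$ has $L_{4k}$-norm at most $2Q^{1/(4k)}$ for every unit vector $x$. A standard Gaussian has $L_{4k}$-norm at most $2\sqrt k$. So $S=\ip{(X,\xi/\sigma),w}$ has $L_{4k}$-norm at most $4\sqrt k\,Q^{1/(4k)}$. By Cauchy--Schwarz and Fact~\ref{fact:sos}(a),
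\[
\E\,\nu[\ip{SX,v}^{2k}]\le\big(\E S^{4k}\big)^{1/2}\big(\E\,\nu[\ip{X,v}^{4k}]\big)^{1/2}\le(64k)^kQ .
\]
The vector $\E[SX]$ consists of the first $d$ coordinates of $w$, so its norm is at most $1$. By Fact~\ref{fact:sos}(b,c), the random linear form $Y=\ip{SX-\E[SX],v}$ satisfies
\[
\E\,\nu[Y^{2k}]\le2^{2k-1}\big((64k)^kQ+1\big)\le(256k)^kQ .
\]

\medskip\noindent\emph{Step 2: one batch.}
For a clean batch, $\ip{A_Bw,v}=\frac1n\sum_{i=1}^nY_i$, where the $Y_i$ are independent copies of $Y$. Expand $(\sum_iY_i)^{2k}$ into products $Y_{i_1}\cdots Y_{i_{2k}}$. A product in which some index occurs exactly once has expectation zero, as a polynomial in $v$. Every other product involves at most $k$ distinct indices. Since $n\ge k$, there are at most $\binom nkk^{2k}\le(enk)^k$ of these. By Fact~\ref{fact:sos}(c), each has $\E\,\nu[Y_{i_1}\cdots Y_{i_{2k}}]\le\E\,\nu[Y^{2k}]$. As $256e<27^2$,
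\begin{equation}\label{eq:population}
\E\,\nu[\ip{A_Bw,v}^{2k}]\le(256ek^2/n)^kQ\le\eps_0^{2k}.
\end{equation}

\medskip\noindent\emph{Step 3: many batches.}
Apply \eqref{eq:population} with $w$ a coordinate vector and $\nu$ the evaluation at a coordinate vector. It shows that every entry of $A_B$ has second moment at most $\eps_0^2$, so $\E\norm{A_B}^2\le2d^2\eps_0^2$. Define
\[
G=\{B\in T:\ B\text{ is clean and }\norm{A_B}\le2d\eps_0\}.
\]
By Markov's inequality, a clean batch belongs to $G$ with probability at least $1/2$. By the Chernoff bound, $|G|\ge\alpha m/4$ except with probability $e^{-\alpha m/16}\le\tau/2$.

Condition on which batches belong to $G$, and suppose that $|G|\ge\alpha m/4$. The tensors $A_B^{\otimes2k}$ for $B\in G$ are then i.i.d.\ and have norm at most $D=(2d\eps_0)^{2k}$. Let $M$ be their common expectation and $\widehat M$ their average. We have $\E\norm{\widehat M-M}^2\le D^2/|G|$. McDiarmid's inequality with $b=2D/|G|$ shows that, except with probability $\tau/2$,
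\begin{equation}\label{eq:tensor}
\norm{\widehat M-M}\le\frac{D\big(1+\sqrt{2\log(2/\tau)}\big)}{\sqrt{|G|}}\le\eps_0^{2k},
\end{equation}
where the last inequality uses the lower bound on $m$. This event does not depend on $\nu$ or $w$.

Now take any $\nu$ of mass $1$ and any unit vector $w$, and let $W=\nu[(vw^\top)^{\otimes2k}]$. Then $\ip{A_B^{\otimes2k},W}=\nu[\ip{A_Bw,v}^{2k}]\ge0$. Conditioning on an event of probability at least $1/2$ at most doubles the expectation of a nonnegative variable, so \eqref{eq:population} gives $\ip{M,W}\le2\eps_0^{2k}$. Applying Fact~\ref{fact:sos}(a) to each entry of $W$ gives $\norm W^2\le\nu[\norm v^{4k}]=1$. Hence, by \eqref{eq:tensor},
\[
\E_{B\sim G}\nu[\ip{A_Bw,v}^{2k}]=\ip{M,W}+\ip{\widehat M-M,W}\le3\eps_0^{2k}\le\eps^{2k}.\qedhere
\]
\end{proof}

\end{document}
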